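# Which Functionals Have Dirac Derivatives? Rigidity and the Exact Bandwidth Range of the Kernel Delta Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized delta method for kernel estimators covers functionals whose derivative consists of Dirac masses, their derivatives, and a regular remainder. This paper asks what these functionals are. When the remainder is absent, or is a step function in dimension one, they are rigid. Near a generic density, a smooth functional of this kind is the stationary value of a finite-dimensional M-estimation problem, and the locations of its masses are at most one order more irregular than the functional itself.

Consequently, no hypothesis on the second-order term is needed. Suppose that the number and orders of the masses are constant on a convex domain, the density is smooth, the data mix rapidly, and the bandwidth undersmooths while keeping a polynomial rate. Then the plug-in estimator, where defined, has a first-order expansion if $nh^e\to\infty$. In dimension one and for order of unsmoothness $q\ge2$, the exponent $e$ is $2q-3$, $2q-1$ or $2q+1$, with one exceptional value 2. For independent data and a typical density, the condition is also necessary. If a $C^\infty$ remainder is allowed, rigidity disappears: masses and locations that vary smoothly on a $C^m$ ball can be prescribed arbitrarily.

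**Keywords:** Delta Method, Kernel Estimation, Generalized Functions, Bandwidth, Cartan's Lemma, Envelope Theorem.

## 1. Introduction

Aït-Sahalia [1994] obtains the limit law of a kernel plug-in estimator from a functional derivative of the form
$$\varphi[F]=\sum_{i=1}^L\alpha_i[F]\,\delta^{(q-2)}_{y_i}+B[F],$$
where $B$ is less singular than the sum. The points $y_i$ may depend on $F$, as they do for the mode. A separate hypothesis bounds the Taylor remainder in a Sobolev norm of order $m$, and leads to the requirement $nh^{4m}\to\infty$. Continuity of the derivative in that norm forces $m\ge q$.

That approach starts from a functional and computes its derivative. This paper asks the converse question: which expressions of this form are derivatives, and of what? The question matters because a derivative given at every $F$ determines the Taylor remainder. Restrictions on the former should therefore replace assumptions on the latter.

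A simple case conveys the answer. Suppose that the derivative with respect to a univariate density $f$ is always one unit mass $\delta_{y[f]}$. Then, near a generic $f$, the functional is either $f(y_0)$ plus a constant, or a stationary value of $f(y)-c(y)$ for some fixed function $c$. There are no other possibilities.

Theorem 1 gives the corresponding classification for any finite number of masses, of any orders, in any dimension. Theorem 2 deduces the bandwidths at which the delta method works, under the sampling conditions of Section 3.1. In dimension one the exponent $4m\ge4q$ is replaced by at most $2q+1$. The resulting condition has no logarithmic factor, and it is necessary for independent data at typical densities. Theorem 3 shows that the restriction on the remainder cannot be dropped.

General delta methods for kernel functionals assume a remainder bound or higher differentiability; see also Goldstein and Messer [1992] and Newey [1994]. Zinde-Walsh [2013] treats the estimated functions themselves as generalized functions. Bandwidth conditions near the critical one are known in particular cases, above all the mode (Eddy [1980, 1982], Romano [1988]). On the structural side, the theorems of Peetre [1959], Slovák [1988] and Brouder, Dang, Laurent-Gengoux and Rejzner [2018] characterize local operators and local functionals. There the point of evaluation is given, whereas here it is an unknown functional. I know of no earlier classification in that situation.

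Several ideas in the proofs are classical: the lemma of Cartan [1945], the linearity of the fibres of a degenerate Gauss map (Hartman and Nirenberg [1959]), Prony's method, and the paraproduct construction of Bony [1981] and Hörmander [1990].

Section 2 gives the classification and Section 3 the delta method. Section 4 treats smooth remainders, Section 5 contains examples, and Section 6 concludes. All proofs are collected in the Appendix.

## 2. Functionals with Pointwise Derivatives

### 2.1 Assumptions

Give $E=C^\infty(\mathbb R^d)$ its usual Fréchet topology. A map on an open subset of $E$ is *smooth* if all its iterated directional derivatives exist and are jointly continuous.

The argument $u$ of the functional stands for one of two objects:

- the density, in which case set $\nu=0$;
- the distribution function when $d=1$, in which case set $\nu=1$.

In the second case, a derivative with finite support corresponds to a $\varphi[F]$ made of Dirac masses, their derivatives, and a step function.

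**Assumption A1:** $\Phi$ is smooth on a convex open set $U\subset E$, and
$$\Phi'[u]H=\sum_{i=1}^L P_i[u](\partial)H\,(y_i[u]).$$
The points $y_i[u]$ are distinct, $P_i[u]$ is a polynomial of exact degree $k_i$, and both depend smoothly on $u$.

Locally and generically, the regularity required of $y_i$ and $P_i$ is automatic.

**Proposition 1:** *Let $\Phi$ be smooth on an open set, and suppose that $\Phi'[u]$ has finite support for every $u$. Then every point of a dense open subset has a neighborhood on which either $\Phi$ is constant or A1 holds.*

Put $k=\max_i k_i$, and call $y_i$ *leading* if $k_i=k$. For $\nu=1$, the order of unsmoothness is $q=k+1$.

Let $\lambda$ be the vector of all coefficients of the $P_i$ and all coordinates of the $y_i$. Write $w_\lambda(H)=\sum_iP_i(\partial)H(y_i)$. The gradient $\nabla_\lambda w_\lambda(H)$ consists of the derivatives $\partial^\alpha H(y_i)$ with $|\alpha|\le k_i$, and the vectors
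$$\tau_i(H)=\nabla\{P_i(\partial)H\}(y_i)\in\mathbb R^d.$$

### 2.2 The Classification

Fix $u_0\in U$ and put $y_i^0=y_i[u_0]$. Let $\|H\|_j$ be the maximum of all derivatives of order at most $j$ on small, fixed, disjoint closed balls around the $y_i^0$.

**Theorem 1:** *Under A1 the following hold.*

*(i) Reciprocity. There is a smooth symmetric matrix $S[u]$ such that $\lambda'[u]H=S[u]\,\nabla_\lambda w_{\lambda[u]}(H)$. In particular,*
$$y_i'[u]H=\sum_lA_{il}[u]\,\tau_l(H)+\{\text{terms of order at most }k_l\text{ at }y_l\},\qquad A_{il}=A_{li}^{\top}.$$
*If $A_{ii}$ vanishes throughout $U$, then so does $A_{il}$ for every $l$. Otherwise call $y_i$ **free**.*

*(ii) Reduction to finite dimension. Let $r=k+1$ if some leading point is free, and $r=k$ otherwise. Let $J_yH$ list the derivatives of $H$ of order at most $r$ at $y_1,\dots,y_L$. There are smooth maps $g$ and $Y$ on a cube $\{|z|\le\varepsilon_0\}$ such that, if $u\in U$ and*
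$$z=J_{Y(z)}(u-u_0),\tag{1}$$
*then $\Phi[u]=g(z)$ and $y[u]=Y(z)$. Equation (1) has a root whenever $\|u-u_0\|_r\le\varepsilon_0$, and at most one root when $u\in U$. It also has a unique root for every $u\in E$ with $\|u-u_0\|_{r+1}$ small enough, which extends $\Phi$ to that ball.*

*(iii) Normal form. Suppose that $S$ has constant rank near $u_0$, as it does for $u_0$ in a dense open subset of $U$. Then there are a submanifold $\Theta$ of the space of vectors $\lambda$, and a smooth function $c$ on $\Theta$, such that near $u_0$*
$$\Phi[u]=\operatorname*{stat}_{\lambda\in\Theta}\Big\{\sum_iP_i(\partial)u(y_i)-c(\lambda)\Big\}.$$
*Here "stat" is the value at the stationary point $\lambda[u]$, which is locally unique and nondegenerate. Conversely, any such nondegenerate stationary value, with distinct points and constant degrees along $\Theta$, satisfies A1 locally.*

Part (i) says that the locations can respond only to what happens at the locations themselves, and to at most one more derivative than $\Phi$ does. If any location responds to that extra derivative at $y_i$, then $y_i$ responds to it as well, at some $u\in U$. Part (iii) is a converse to the envelope theorem.

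## 3. The Delta Method and Its Bandwidth Range

### 3.1 Assumptions

Let $u_0\in U$ be the true density $f$ or distribution function $F$. Let $\hat u$ be its kernel estimator with bandwidth $h\to0$. Put
$$\sigma_j=(nh^{d+2(j-\nu)})^{-1/2}\quad(j\ge\nu),\qquad e_0=d+2(k-\nu).$$
Throughout this section $k\ge\nu$, so that the rate $\sigma_k=(nh^{e_0})^{-1/2}$ is slower than root-$n$.

**Assumption A2:** The observations are strictly stationary and $\beta$-mixing, with $\beta_m=O(m^{-\delta})$ for every $\delta$. The densities of $(X_0,X_m)$, $m\ge1$, are uniformly bounded. The density $f$ is $C^\infty$ and is positive at the $y_i^0$.

**Assumption A3:** The kernel $K$ is $C^\infty$, is supported in the unit ball, integrates to one, and has order $s\ge2$.

**Assumption A4:** $h^s=o(\sigma_k)$, and $\sigma_k\le n^{-\epsilon}$ for some $\epsilon>0$.

Let $\ell$ be the largest order of the distributions $y_i'[u]$, over leading $i$ and $u\in U$. Set $\ell=-\infty$ if the leading points do not move. By Theorem 1(i), $\ell\le k+1$, with equality exactly when a leading point is free. Thus $r=\max(k,\ell)$. Define
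$$e=\begin{cases}e_0&\text{if }\ell<k,\\ e_0+2&\text{if }\ell=k,\\ e_0+4&\text{if }\ell=k+1,\end{cases}$$
except that $e=2$ when $\nu=k=1$ and $\ell=0$. In dimension one, $e_0=2q-3$.

Call $u_0$ *typical* if the order $\ell$ is attained at $u_0$ and $A_{ii}[u_0]\ne0$ for every free point. Outside a closed nowhere dense set, every $u_0$ becomes typical when $U$ is replaced by a small convex neighborhood of it.

### 3.2 The Expansion

On the event $\{\hat u\in U\}$, put
$$R_n=\Phi[\hat u]-\Phi[u_0]-\Phi'[u_0](\hat u-u_0).$$
Let $P_i^\circ$ be the homogeneous part of highest degree of $P_i[u_0]$, with one factor of $\partial$ removed if $\nu=1$.

**Theorem 2:** *Assume A1–A4.*

*(i) If $nh^e\to\infty$, then $R_n1\{\hat u\in U\}=o_p(\sigma_k)$. If also $P(\hat u\in U)\to1$, then*
$$\sigma_k^{-1}\{\Phi[\hat u]-\Phi[u_0]\}\xrightarrow{d}N\Big(0,\sum_{i\ \mathrm{leading}}f(y_i^0)\int\{P_i^\circ(\partial)K\}^2\Big).$$

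*(ii) Suppose that the observations are independent and $u_0$ is typical. If $P(\hat u\in U)\to1$ and $R_n=o_p(\sigma_k)$, then $nh^e\to\infty$. If a leading point is free, $P(\hat u\in U)\to1$ alone implies $nh^e\to\infty$.*

Thus, in the setting of (ii), a functional with a free leading point obeys the delta method whenever its plug-in is defined with probability tending to one.

A small domain $U$ is not an obstacle when $\ell\ge k$. The ball in Theorem 1(ii) contains $\hat u$ with probability tending to one as soon as $nh^e/\log n\to\infty$, and the proof of (i) applies to the extension.

The two bandwidth requirements, $nh^{e_0+2s}\to0$ and $nh^e\to\infty$, are compatible exactly when $2s>e-e_0$. For smooth densities, a fourth-order kernel is therefore always enough, however large $q$ is. A second-order kernel is enough unless a leading point is free.

Part (ii) concerns the expansion. It does not exclude a normal limit that arises for some other reason.

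## 4. Derivatives with a Smooth Remainder

One might expect reciprocity to constrain the singular part of any derivative. It does not.

**Theorem 3:** *Let $D\subset\mathbb R^d$ be a closed ball and let $u_0\in E$. Let $y_i$ and $P_i$ be arbitrary $C^\infty$ maps on an open ball around $u_0$ in the Banach space $C^m(D)$. Suppose that the $y_i$ take values in the interior of $D$ and the $P_i$ are polynomials of degree at most $k$. Then there is a smooth functional $\Phi$ on a neighborhood of $u_0$ in $E$ with*
$$\Phi'[u]H=\sum_iP_i[u](\partial)H(y_i[u])+\int B[u]H,\qquad B[u]\in C_c^\infty(\mathbb R^d).$$

For instance, some functional has as its only singularity a unit mass located at $u^{(10)}(0)$. Theorem 1 forbids this when $B=0$.

The bound on the bandwidth exponent is lost as well. For a cutoff $\chi\ge0$, the functional $f(0)+\int\chi\,(f^{(m)})^2$ has derivative $\delta_0$ plus a smooth function. The mean of its Taylor remainder is at least of order $(nh^{2m+1})^{-1}$, which is negligible only if $nh^{4m+1}\to\infty$.

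## 5. Examples and Applications

**Example 1: One Rate, Three Exponents.** In dimension one, the following three functionals all have $q=3$ and converge at rate $(nh^3)^{1/2}$.

| Functional | Location | $\ell$ | $e$ |
|---|---|---|---|
| $f'(y_0)$ | fixed | $-\infty$ | 3 |
| mode of $f$ | solves $f'(y)=0$ | $k$ | 5 |
| nondegenerate maximum of $f'$ | solves $f''(y)=0$ | $k+1$ | 7 |

Theorem 2 shows that no fourth exponent occurs for $q=3$ under A1.

**Example 2: Multivariate Mode and Its Height.** Take $\nu=0$ and fix a closed ball. Let $U$ consist of the functions whose Hessian is negative definite on the ball and whose value at the center exceeds their maximum on the boundary. This set is open and convex, and the maximizer satisfies $y'[u]H=-(\nabla^2u)^{-1}\nabla H(y)$.

A coordinate of the mode has $k=\ell=1$. The height of the mode has $k=0$ and $\ell=1$. Both have $e=d+4$, although their rates differ.

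**Example 3: Hazard Rate and Sparsity.** Take $\nu=1$. The hazard rate at a fixed point has $k=1$ and $e=1$. The sparsity $1/f(F^{-1}(p))$ also has $k=1$, but its location satisfies $y'[F]H=-H(y)/f(y)$. This is the exceptional case, with $e=2$.

**Example 4: Modal Interval.** Let $\Phi[F]=\max_y\{F(y+a)-F(y-a)\}$, with $\Delta=f'(y+a)-f'(y-a)<0$ at the maximizer. This is a root-$n$ functional with $k=0$. Both endpoints are free, and every $A_{il}$ equals $-1/\Delta$.

The maximizer, considered by Chernoff [1964], is one order more irregular, which is the most that Theorem 1 allows. As a functional in its own right it has $k=\ell=1$ and $e=3$. Its expansion therefore stops at $h\asymp n^{-1/3}$, the scale of Chernoff's unsmoothed estimator.

## 6. Conclusions

Under A1, the generalized delta method reduces to a finite-dimensional implicit function problem. Its bandwidth range is determined by two orders: that of the functional and that of the motion of its leading points. With a general smooth remainder, the singular part is locally unconstrained and no such rule holds. Derivatives supported on submanifolds of positive dimension, such as those of partial means, are not treated here.

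## Appendix

A function *vanishes to order $j$* at a point if all its derivatives of order at most $j$ vanish there.

### Proof of Proposition 1

It suffices to find, in every nonempty open set, a nonempty convex open subset with the stated property.

For $T=\Phi'[u]$, consider the bilinear form $(\pi,\pi')\mapsto T(\pi\pi')$ on polynomials. Its kernel is the ideal $\{\pi:\pi T=0\}$. The quotient by this ideal is a direct sum of finite-dimensional local algebras, one for each support point. On each summand, multiplication by a coordinate is the corresponding coordinate of that point plus a nilpotent operator. The rank $N[u]$ of the form is therefore finite. It bounds the number of support points and exceeds the order at each of them.

The sets $\{N\le j\}$ are defined by the vanishing of minors, so they are closed. By Baire's theorem, $N$ is bounded on some open subset. By lower semicontinuity, it is constant on a smaller one. If the constant is zero, $\Phi$ is locally constant.

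Otherwise, move to a point of this set where the number $L$ of support points is maximal. Choose polynomials $\pi_a$ forming a basis of the quotient there. Nearby, multiplication by $x_c$ has the smooth matrix
$$M_c[u]=\big(T(\pi_a\pi_b)\big)^{-1}\big(T(x_c\pi_a\pi_b)\big).$$
Choose a linear form separating the $L$ points. The corresponding combination of the $M_c$ has at least $L$ distinct eigenvalues nearby by continuity, and at most $L$ by maximality. Its spectral projections $\Pi_i$ are thus smooth, and so are the coordinates $y_{i,c}=\operatorname{tr}(M_c\Pi_i)/\operatorname{tr}\Pi_i$.

The coefficients of $P_i$ are obtained by applying $T$ to $(x-y_i)^\alpha/\alpha!$ times a fixed cutoff, so they are smooth. The degrees are bounded and lower semicontinuous, hence constant on a convex open subset. ∎

### Proof of Theorem 1

**Part (i).** If $P^*\neq0$ is a homogeneous polynomial in $\xi$, the polynomials $\xi_aP^*$ are linearly independent. So are the polynomials $\xi_a\xi_bP^*$ with $a\le b$. Applying the first fact to the top part of each $P_i$ shows that $H\mapsto\nabla w(H):=\nabla_\lambda w_{\lambda[u]}(H)$ is onto.

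Differentiating A1 gives
$$\Phi''[u](G,H)=\lambda'[u]G\cdot\nabla w(H).$$
If $\nabla w(G)=0$, symmetry of $\Phi''$ gives $\lambda'G\cdot\nabla w(H)=0$ for all $H$, and hence $\lambda'G=0$. Therefore $\lambda'=S\nabla w$ for some matrix $S$. By symmetry of $\Phi''$ and surjectivity, $S$ is symmetric. Evaluating on finitely many fixed directions shows that $S$ is smooth. The matrix $A$ is its block corresponding to the locations.

Now let $G$ vanish to order $k_l+1$ at every $y_l[u]$. Then $\nabla w(G)=0$ and $\lambda'G=0$. Differentiate $\lambda'H=S\nabla w(H)$ in the direction $G$, and $\lambda'G=S\nabla w(G)$ in the direction $H$. This gives
$$(S'G)\nabla w(H)=\lambda''(G,H)=S\,\nabla_\lambda^2w(G)\,S\,\nabla w(H).$$
The only nonzero blocks of $\nabla^2_\lambda w(G)$ are the Hessians $\nabla^2\{P_l(\partial)G\}(y_l)$. By the second independence fact, $G$ can be chosen so that they all equal the identity. Then
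$$A_{ii}'G=\sum_lA_{il}A_{il}^\top.$$
If $A_{ii}$ vanishes on $U$, every $A_{il}$ must vanish.

**Part (ii).** By (i), both $\Phi'$ and $y'$ involve only derivatives of order at most $r$ at the points $y_i$. The following fact is used repeatedly.

**Lemma 1 (Flat Directions):** *Let $u,u+G\in U$, and let $G$ vanish to order $r$ at all the $y_i[u]$. Then $y$ and $\Phi$ are constant on the segment from $u$ to $u+G$. If $G$ vanishes to order $k+1$, all of $\lambda$ is constant.*

Indeed, $y(t)=y[u+tG]$ satisfies $\dot y=\Gamma(t)J_{y(t)}G$, with $\Gamma$ continuous on $[0,1]$. Since $J_{y(0)}G=0$, we have $|\dot y|\le C|y(t)-y(0)|$. Gronwall's inequality shows that $y$ is constant. The other claims follow from A1 and (i).

Take disjointly supported cutoffs $\chi_i$, equal to one near $y_i^0$, and put
$$p_{y,z}(x)=\sum_i\chi_i(x)\sum_{|\alpha|\le r}z_{i\alpha}\frac{(x-y_i)^\alpha}{\alpha!}.$$
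For $y$ near $y^0$, $J_yp_{y,z}=z$. At $z=0$, the right side of the equation $y=y[u_0+p_{y,z}]$ does not depend on $y$. The implicit function theorem therefore gives a smooth solution $y=Y(z)$. Define
$$u_z=u_0+p_{Y(z),z},\qquad g(z)=\Phi[u_z].$$
Choose $\varepsilon_0$ so that, on the cube, $u_z\in U$ and $Y(z)$ stays in the balls that define $\|\cdot\|_j$. Differentiation at zero gives
$$g'(0)J_{y^0}H=\Phi'[u_0]H,\qquad Y'(0)J_{y^0}H=y'[u_0]H.\tag{2}$$

If $u\in U$ and $z$ solves (1), then $u-u_z$ vanishes to order $r$ at $Y(z)=y[u_z]$. Lemma 1 yields $\Phi[u]=g(z)$ and $y[u]=Y(z)$. In particular $z=J_{y[u]}(u-u_0)$, which proves uniqueness.

Brouwer's theorem gives a root with $|z|\le\|u-u_0\|_r$ whenever this norm is at most $\varepsilon_0$. The right side of (1) is a contraction in $z$ when $\|u-u_0\|_{r+1}$ is small.

**Part (iii).** The rank of $S$ is bounded and lower semicontinuous, hence locally constant on a dense open set. Repeat the construction of (ii) with $k+1$ in place of $r$, and put
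$$\tilde c[u]=w_{\lambda[u]}(u)-\Phi[u].$$
By Lemma 1, $\lambda[u]=\lambda[u_z]$ and $\tilde c[u]=\tilde c[u_z]$ for $u$ near $u_0$, where $z=z[u]$ is the root of (1).

Since $z[u_z]=z$, the map $z\mapsto\lambda[u_z]$ has the same rank as $\lambda'[u_z]$, which is the rank of $S$. By the constant rank theorem, its local image is a submanifold $\Theta$.

By A1,
$$\tilde c'[u]G=\nabla_\lambda w_{\lambda[u]}(u)\cdot\lambda'[u]G.$$
This vanishes when $\lambda'G=0$, so locally $\tilde c=c\circ\lambda$ for a smooth function $c$ on $\Theta$. The vectors $\lambda'G$ fill the tangent space of $\Theta$. The same identity therefore says that $\lambda[u]$ is stationary for $w_\lambda(u)-c(\lambda)$ on $\Theta$. The stationary value is $\Phi[u]$.

Differentiate the stationarity condition in a direction $H$. The Hessian of the criterion, applied to $\lambda'H$, equals the restriction of $-\nabla w(H)$ to the tangent space. Since $\nabla w$ is onto, the Hessian is invertible. Local uniqueness follows from the implicit function theorem. That theorem and the envelope formula also give the converse. ∎

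### Proof of Theorem 2

Write $H=\hat u-u_0$ and $\hat y=y[\hat u]$, and put
$$\xi_{n,i}(v)=(nh^d)^{1/2}(\hat f-E\hat f)(y_i^0+hv).$$
Let $|H|_j$ be defined like $\|H\|_j$, but on balls of radius $2h$. The next lemma collects standard facts (compare Robinson [1983]).

**Lemma 2 (Kernel Noise):** *Under A2–A4:*

*(a) For every $j$ and $M$, the fields $\xi_{n,i}$ converge jointly in law in $C^j(\{|v|\le M\})$. The limits are independent centered Gaussian fields with covariances $f(y_i^0)\int K(v-x)K(v'-x)\,dx$, and their joint law has full support.*

*(b) For $j\ge k$, $|H|_j=O_p(\sigma_j)$. For $j\ge\nu$, $\|H\|_j=O_p(\sigma_j\sqrt{\log n}+h^s)$.*

*(c) If $\nu=1$, then $\sqrt n(\hat F-E\hat F)$ converges in law, locally uniformly, to a continuous Gaussian process. In particular, $\|H\|_0=O_p(n^{-1/2}+h^s)$.*

*Proof.* The bias of every derivative is $O(h^s)$ on compact sets.

For bounded functions supported in balls of radius $O(h)$ within a fixed compact set, the covariance at lag $m\ge1$ is $O(\min(h^{2d},\beta_m))$. The sum over $m$ is $o(h^d)$. This gives the limiting covariances. Applied to derivatives of $K$, together with Sobolev's embedding, it also gives tightness.

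Take blocks of length $p=\lfloor n^{\epsilon'}\rfloor$, with $\epsilon'<\epsilon$. By the coupling lemma of Berbee [1979], blocks separated by gaps of at least $\sqrt p$ can be replaced by independent copies, outside an event of probability $O(n\beta_{\lfloor\sqrt p\rfloor})\to0$. Unnormalized block sums are $O(p)=o((nh^d/\log n)^{1/2})$.

Lindeberg's theorem now gives the finite-dimensional limits, the gaps having negligible variance. Bernstein's inequality, applied separately to even and odd blocks on a polynomially fine grid, gives the uniform bounds.

The support of a centered Gaussian measure is a closed subspace. A functional annihilating it is given by compactly supported distributions $T_i$ whose convolutions with $K$ vanish. Their Fourier transforms are entire, so $T_i=0$.

Finally, $\hat F-E\hat F=K_h*(F_n-F)$, where $F_n$ is the empirical distribution function. Part (c) follows because $\sqrt n(F_n-F)$ converges to a continuous Gaussian process under A2 (Doukhan, Massart and Rio [1995]). ∎

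**Lemma 3 (Motion of the Leading Points):** *Let $\ell<k$. If $u\in U$ and $\|u-u_0\|_k\le\varepsilon_0$, then every leading point satisfies $|y_i[u]-y_i^0|\le C\|u-u_0\|_\ell$. The right side is read as zero when $\ell=-\infty$.*

*Proof.* Here $r=k$. Write $y_i'[u]G=\sum_lQ_l[u](\partial)G(y_l[u])$, with $\deg Q_l\le\ell$.

If $G$ vanishes to order $k\ge\ell+1$ at all the $y_l[u]$, differentiating this expression shows that $y_i''[u](\cdot,G)=0$. By symmetry and Lemma 1, $y_i'$ is constant along the segments of that lemma. Hence $Q_l[u]=Q_l[u_z]$, where $z$ is the root of (1).

Let $z_t$ be the root for $u_0+t(u-u_0)$. Then
$$y_i[u]-y_i^0=\int_0^1\sum_lQ_l[u_{z_t}](\partial)(u-u_0)\,(Y_l(z_t))\,dt.\tag{3}$$
The coefficients are bounded on the cube, which proves the lemma. ∎

**Part (i).** If $\hat u\in U$ and $z$ solves (1), then (2) gives the exact identity
$$R_n=\{g(z)-g(0)-g'(0)z\}+\sum_i\big\{P_i[u_0](\partial)H(\hat y_i)-P_i[u_0](\partial)H(y_i^0)\big\}.\tag{4}$$

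*Suppose that $\ell\ge k$.* The condition $nh^e\to\infty$ says that $\sigma_r/h\to0$. Thus $|H|_r=o_p(h)$. With probability tending to one, the right side of (1) maps the cube $\{|z|\le|H|_r\}$ into itself, so this cube contains a root. Then $|\hat y-y^0|\le C|H|_r$, and (4) gives
$$|R_n|\le C|H|_{k+1}|H|_r=O_p(\sigma_k\sigma_r/h)=o_p(\sigma_k).$$

*Suppose that $\ell<k$.* By A4 and Lemma 2, $\|H\|_k\to0$ in probability and $\|H\|_k^2=o_p(\sigma_k)$. There is a root with $|z|\le\|H\|_k$. The first term of (4), and the terms from non-leading points, are $O(\|H\|_k^2)$.

Next, $\|H\|_\ell=o_p(h)$. For $\nu\le\ell<k$, this follows from $\sigma_\ell/h\le\sigma_k\le n^{-\epsilon}$ and $s\ge2$. For $\nu=1$ and $\ell=0$, it follows from $nh^2\to\infty$. That condition is the hypothesis when $k=1$, and is implied by A4 when $k\ge2$.

By Lemma 3, the leading points move by $o_p(h)$. Their terms in (4) are therefore $|H|_{k+1}\,o_p(h)=o_p(\sigma_k)$.

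In both cases,
$$\sigma_k^{-1}\Phi'[u_0]H=\sum_{i\ \mathrm{leading}}P_i^\circ(\partial)\xi_{n,i}(0)+o_p(1),$$
and Lemma 2(a) gives the normal limit.

**Part (ii).** If $e=e_0$, the conclusion is part of A4. Otherwise, suppose that $nh^e$ is bounded along a subsequence, and work along it. Let $\zeta_{n,i}$ be the vector of derivatives of $\xi_{n,i}$ of order $r-\nu$. There are three cases.

*Case 1: $\ell\ge k$, and some free point $y_l$ has $k_l+1=r$.* This includes the case of a free leading point. We show that $P(\hat u\in U)$ cannot tend to one.

There is a constant $a>0$ such that $t=ah/\sigma_r\le1$. By convexity, $\hat u\in U$ implies $u_0+tH\in U$. Put $z=hw$ in equation (1) for $u_0+tH$. The equation becomes $w=\Psi_n(w)$. Uniformly for bounded $w$, the entries of $\Psi_n(w)$ of order below $r$ are $o_p(1)$. Those of order $r$ at the $i$-th point are
$$a\,\zeta_{n,i}(Y_i'(0)w)+o_p(1).$$

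Since $A_{ll}[u_0]\ne0$, (2) provides a vector $w^*$ such that $v^*=Y_l'(0)w^*\ne0$ and the only nonzero entries of $w^*$ are of order $r$ at $y_l$.

Choose smooth target fields as follows. Take $\xi_i=0$ for $i\ne l$. Take $\xi_l=0$ near the origin. Near $v^*$, let $\xi_l$ be a polynomial whose derivatives of order $r-\nu$ are the corresponding entries of $w^*/a$.

For these fields, the limiting map equals $0$ near $w=0$ and equals $w^*$ near $w=w^*$. By Lemma 2(a), with probability bounded away from zero, $\Psi_n$ maps each of two small disjoint cubes into itself. Equation (1) then has two roots. By Theorem 1(ii), $u_0+tH\notin U$, and so $\hat u\notin U$.

*A step common to the remaining cases.* Now $r=k$. Assume that $P(\hat u\in U)\to1$ and $R_n=o_p(\sigma_k)$. We claim that
$$P\big(|\hat y_i-y_i^0|\le2h\big)\to1\quad\text{for every leading }i.\tag{5}$$

Redraw the observations lying within distance $h$ of $y_i^0$, independently, from $f$ conditioned on that ball. The resulting estimator $\tilde u$ has the same law as $\hat u$. It agrees with $\hat u$ outside the closed ball of radius $2h$. This also holds for $\nu=1$, because the number of observations in the ball is preserved.

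The function $P_i^\circ(\partial)K$ is not identically zero and vanishes on the unit sphere, so it is not constant on the unit ball. Condition on the number of redrawn observations and apply the central limit theorem. This shows that $\sigma_k^{-1}\Phi'[u_0](\tilde u-\hat u)$ has a nondegenerate normal limit.

Since $\|H\|_k\to0$ in probability, Theorem 1(ii) gives $\hat y\to y^0$ in probability. Consider the event $|\hat y_i-y_i^0|>2h$. Apart from an event of vanishing probability, both estimators then lie in $U$ and agree near every $\hat y_l$. Lemma 1 gives $\Phi[\tilde u]=\Phi[\hat u]$.

On this event, $\Phi'[u_0](\tilde u-\hat u)$ is the difference of the two remainders, which is $o_p(\sigma_k)$. The normal limit has no atom at zero, so (5) follows.

*Case 2: $\ell=k$, and no free point has $k_l+1=k$.* By Theorem 1(i), the terms of order $k$ in $y'$ are located only at leading points. Denote their coefficients at $u_0$ by $\Lambda_{il}$. Since $u_0$ is typical, some leading $i$ has a nonzero $\Lambda_{il}$.

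Expand $\hat y_i=Y_i(z)$ using (2). The quadratic error is $O(\|H\|_k^2)=o_p(\sigma_k)$. Since $h=O(n^{-1/e})$, Lemma 2 shows that the entries of $z$ of order below $k$ are also $o_p(\sigma_k)$. By (5), with probability tending to one,
$$\hat y_i-y_i^0=\sigma_k\Big\{\sum_{l\ \mathrm{leading}}\Lambda_{il}\,\zeta_{n,l}(v_l)+o_p(1)\Big\},\qquad|v_l|\le2.$$

By Lemma 2(a), with probability bounded away from zero, the $\zeta_{n,l}$ are uniformly close on $\{|v|\le2\}$ to any prescribed constant vectors. Choose these vectors so that the sum is large. Since $\sigma_k/h$ is bounded below, this contradicts (5).

*Case 3: $\nu=k=1$ and $\ell=0$.* Here $h=O(n^{-1/2})$, so $\sqrt n\,h^s\to0$. In (3), $\sup_t|z_t|\le\|H\|_1\to0$ in probability. Lemma 2(c) gives
$$\sqrt n\,(\hat y_i-y_i^0)\xrightarrow{d}\sum_lQ_l[u_0]\,\mathbb B(F(y_l^0)),$$
where $\mathbb B$ is a Brownian bridge. The values $F(y_l^0)$ are distinct and lie in $(0,1)$. Since $u_0$ is typical, the limit is a nondegenerate normal variable for some leading $i$. It has unbounded support, which contradicts (5). ∎

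### Proof of Theorem 3

Write $\omega[u]H=\sum_iP_i[u](\partial)H(y_i[u])$. In this proof, $\|\cdot\|_j$ is the $C^j$ norm on all of $\mathbb R^d$.

Let $\chi\in C_c^\infty$ equal one near $D$, and put $v=\chi(u-u_0)$. Let $\rho$ have a smooth, compactly supported Fourier transform equal to one near zero. Let $M_t$ be convolution with $t^d\rho(t\,\cdot)$, and $\dot M_t$ its derivative in $t$. For $t\ge1$ and all $j,N$,
$$\|M_tv\|_j\le C\|v\|_j,\qquad \|v-M_tv\|_j+\|\dot M_tv\|_j\le Ct^{-N}\|v\|_{j+N+1},\tag{6}$$
$$\|M_tG\|_j+\|\dot M_tG\|_j\le Ct^{j+N+d}\,\|G\|_{H^{-N}}.\tag{7}$$

For $u$ near $u_0$, the path $u_t=u_0+M_tv$ stays in a smaller concentric ball of $C^m(D)$ and converges to $u$ there. Its closed convex hull is compact. The derivatives of $y_i$ and $P_i$ of each order are therefore bounded near that hull. Define
$$\Phi[u]=\omega[u_0](M_1v)+\int_1^\infty\omega[u_t](\dot M_tv)\,dt.$$

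Each term of each directional derivative of the integrand contains $\dot M_t$ applied to a smooth compactly supported function. By (6), it decays faster than every power of $t$, locally uniformly in $u$ and in the directions. Thus $\Phi$ is smooth.

Put $G=\chi H$. We have
$$\omega[u]H=\omega[u](M_1G)+\int_1^\infty\omega[u](\dot M_tG)\,dt.$$
Subtracting this from the derivative of $\Phi$ gives
$$\Phi'[u]H-\omega[u]H=(\omega[u_0]-\omega[u])(M_1G)+\int_1^\infty\Big\{(\omega[u_t]-\omega[u])(\dot M_tG)+(\omega'[u_t]M_tG)(\dot M_tv)\Big\}dt.$$

The integrand is bounded by a constant times
$$\|v-M_tv\|_m\|\dot M_tG\|_{k+1}+\|M_tG\|_m\|\dot M_tv\|_{k+1}.$$
By (6) and (7), the whole right side is at most $C_N[u]\,\|G\|_{H^{-N}}$ for every $N$. As a functional of $G$, it is therefore integration against a function that lies in every Sobolev space $H^N$. Multiplying that function by $\chi$ gives $B[u]\in C_c^\infty$. ∎
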